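# The Price of Open-Loop Incentive Design for Reachability Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** A principal pays an agent, whose rewards and decision horizon $N$ are known, to visit a target set in a finite Markov decision process (MDP). The design of Savas, Gupta, Ornik, Ratliff and Topcu monitors the agent and switches the offers off after the visit. We study the cost of doing without this switch when the agent can leave the target set. Let $c^\star$ be the optimal cost when payments stop at the first visit, and let $k$ be the number of states of the horizon-expanded MDP at which an optimal design pays. For $0<\eta<1$, we show that offers drawn at random in advance achieve a fraction $1-\eta$ of the maximum reachability probability at cost at most $k(1-\eta)c^\star/\eta$, up to an arbitrarily small error. Our main result is a matching lower bound. For every $k$ and $\eta$, there is an MDP with $k+5$ states and $N=1$ on which every such design, however it varies with time, pays at least one eighth of this amount. Finally, for $\eta=0$, it is undecidable whether the optimal open-loop cost equals $c^\star$ or is infinite.

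## I. Introduction

Suppose that a city subsidizes certain trips so that travelers visit a new district at least once. If the city tracks each traveler, it can withdraw the subsidy after the first visit. If it can only post a schedule of subsidies, then travelers who have already made the visit keep collecting them. In this paper, we ask how much more the posted schedule must cost.

We work in the model of Savas et al. [1]. An agent moves in a Markov decision process (MDP) and plans $N$ stages at a time. A principal adds nonnegative incentives to the agent's rewards so that a temporal logic formula holds with maximum probability. The optimization problem in [1] ranges over incentive sequences that are fixed in advance, which we call *open-loop* designs.

For reachability formulae, [1] solves a linear program in which costs stop at the target. Its solution is implemented with a switch that cancels the offers once the agent's path is seen to have succeeded or failed. It is natural to try to remove the switch, since the principal would then need no record of the agent's past. This costs nothing if the target is absorbing. We determine how far it is possible in general.

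Let $c^\star$ be the value of the linear program, and let $k$ be the number of states at which its solution pays, counted once for each of the $N$ positions in a planning period. The principal may give up a fraction $\eta$ of the maximum reachability probability, which we call the *slack*.

We make three contributions. First, for $0<\eta<1$, we give a randomized open-loop design whose cost exceeds $k(1-\eta)c^\star/\eta$ by at most an arbitrarily small amount. Second, we prove that for $N=1$ this bound is optimal within a factor of 8, for all $k$ and $\eta$. Thus the worst-case price of removing the switch for a myopic agent on $n$ states is $\Theta(n(1-\eta)/\eta)$. Third, we show that without slack no algorithm can tell whether the price is one or infinite, even if only one state-action pair needs an incentive.

**Related work.** Hardness results for sequential incentive design are known when the agent's rewards are unknown [2], when the budget is limited [3], and when actions are hidden and contracts are Markovian [4]. None of these features is present here. In chance-constrained control, a binary state that records whether a set has been entered restores dynamic programming [5]. That state plays the role of the switch.

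The closest earlier work is that of Kiefer, Mayr, Shirmohammadi and Totzke [6] on Büchi objectives in countable MDPs. They build tree-shaped gadgets in which a Markov policy must take much more risk than a one-bit policy to visit a goal, because it sends runs toward the goal again after they have seen it. Our lower bound exploits the same phenomenon. What is new is a line-shaped example that attains the optimal dependence on the number of states and the slack, together with an upper bound for every finite MDP.

Probabilistic automata have been used to prove undecidability for costs in partially observable MDPs [7] and for constraints on the state distributions of an MDP [8]. Our reduction uses a fully observable MDP, nonnegative costs, and one reachability constraint.

## II. Preliminaries

### A. Markov decision processes

**Definition 1:** An *MDP* $\mathcal M$ consists of a finite state set $S$, an initial state $s_0$, finite nonempty action sets $\mathcal A(s)$, transition probabilities $\mathcal P_{s,a,s'}$, a labeling of states by atomic propositions, and rewards $\mathcal R(s,a)\in\mathbb R$.

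We write $S_t$ and $A_t$ for the state and action at stage $t\ge1$, with $S_1=s_0$.

**Definition 2:** A *policy* is a sequence $\pi=(d_1,d_2,\ldots)$, where $d_t(s)$ is a distribution on $\mathcal A(s)$. It is *deterministic* if every $d_t(s)$ is a single action, and *stationary* if $d_t$ does not depend on $t$.

As in [1], a policy depends only on the stage and the current state. A *lottery* is a random choice made before stage 1, independently of the transitions. Every policy is equivalent to a lottery over deterministic policies, obtained by drawing in advance an action for each stage and state.

**Definition 3:** An *open-loop design* is a sequence $\Gamma=(\gamma_1,\gamma_2,\ldots)$ of nonnegative functions $\gamma_t(s,a)$. A *randomized* open-loop design is a lottery over such sequences.

### B. Reachability specifications

We consider the formula $\lozenge p$, which holds on a path that visits the set $B$ of states labeled $p$. The set $B$ need not be absorbing. Let $T$ be the first stage in $B$, and let
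$$x^\star:=\max_\pi \Pr{}^{\pi}(T<\infty).$$
We assume that $s_0\notin B$ and $x^\star>0$.

## III. Problem Statement

The stages are divided into consecutive *blocks* of length $N$. For each block, the agent chooses an $N$-stage policy that maximizes, from every state, the expected sum of rewards and incentives in that block. We call the resulting policy a *best response* to $\Gamma$. We assume the following.

1. The principal knows $\mathcal M$ and $N$.
2. It pays $\gamma_t(S_t,A_t)$ at every stage $t$.
3. Its offers do not depend on the agent's past states and actions.

For $\eta\in[0,1)$, define
$$C(\eta):=\inf\ \mathbb E\Big[\sum_{t=1}^\infty\gamma_t(S_t,A_t)\Big]\quad\text{subject to}\quad \Pr(T<\infty)\ge(1-\eta)x^\star. \tag{1}$$
The infimum is over randomized open-loop designs and best responses to them. Both the expectation and the probability include the lottery.

When $\eta=0$, almost every outcome of the lottery must attain $x^\star$, so the lottery does not help. Hence $C(0)$ is the value of the problem stated in [1, Section III] for $\lozenge p$.

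## IV. The Design of Open-Loop Incentive Sequences

### A. The cost of control

Let $n(t)\in\{1,\ldots,N\}$ be the position of stage $t$ in its block. Following [1], put $\overline V_{N+1}:=0$ and
$$\overline Q_n(s,a):=\mathcal R(s,a)+\sum_{s'}\mathcal P_{s,a,s'}\overline V_{n+1}(s'),\qquad \overline V_n(s):=\max_a\overline Q_n(s,a).$$
The *cost of control* is $\phi_n(s,a):=\overline V_n(s)-\overline Q_n(s,a)\ge0$. An action of cost zero is *free*, and every pair $(s,n)$ has one. Define
$$\operatorname{cost}(\pi):=\mathbb E^\pi\sum_{t\ge1}\phi_{n(t)}(S_t,A_t).$$
The next lemma adapts arguments from [1] and [2].

**Lemma 1:** (i) If $\pi$ is a best response to $\Gamma$, then in each block the expected payment is at least the expected cost of control.

(ii) For every deterministic policy $\pi$ and $\epsilon>0$, there is an open-loop design under which every best response follows $\pi$ almost surely and the expected payment is $\operatorname{cost}(\pi)+\epsilon$.

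**Proof:** (i) Consider a block that starts in $s$, and let $R$ be the expected sum of rewards in it under $\pi$. By telescoping, the expected cost of control in the block is $\overline V_1(s)-R$. Since incentives are nonnegative, the agent can secure at least $\overline V_1(s)$. Its expected payment is therefore at least $\overline V_1(s)-R$.

(ii) Offer $\phi_{n(t)}(s,d_t(s))+\epsilon2^{-t}$ for the action $d_t(s)$, and nothing for other actions. Let $e_t$ be the sum of $\epsilon2^{-t'}$ over the stages $t'\ge t$ in the block of $t$. By backward induction, $d_t(s)$ is worth $\overline V_{n(t)}(s)+e_t$ to the agent, and every other action is worth at least $\epsilon2^{-t}$ less. $\Box$

Consequently, $C(\eta)$ is the infimum of $\mathbb E[\operatorname{cost}(\pi)]$ over lotteries on deterministic policies that satisfy the constraint in (1). In particular, it does not depend on how the agent breaks ties.

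In all our examples, rewards are nonpositive and every state has an action of reward zero. Then $\overline V_n=0$, so that
$$\phi_n=-\mathcal R\quad\text{for all $n$ and all horizons $N$.} \tag{2}$$

Our benchmark counts costs only until the first visit to $B$:
$$c^\star:=\min\Big\{\mathbb E^\pi\sum_{t<T}\phi_{n(t)}(S_t,A_t)\ :\ \Pr{}^\pi(T<\infty)=x^\star\Big\}.$$
Clearly $C(0)\ge c^\star$.

The *expanded MDP* has states $Z_t=(S_t,n(t))$, initial state $z_0=(s_0,1)$, and target $\overline B=B\times\{1,\ldots,N\}$. For $z=(s,n)$, write $\phi(z,a)=\phi_n(s,a)$. The linear programs in [1, Section V], with $\epsilon=0$, yield a stationary deterministic policy $\sigma$ on the expanded MDP that attains $x^\star$ and $c^\star$. We take $\sigma$ to be free on $\overline B$ and wherever $\overline B$ is unreachable. Let
$$D:=\{z:\phi(z,\sigma(z))>0\},\qquad k:=|D|\le N|S|.$$
We call the elements of $D$ *paying states*.

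**Example 1:** At $s_0$, the agent can wait with reward $0$, or take an action of reward $-1$ that leads to $b$ or $b'$ with equal probability. Both states return to $s_0$ with reward $0$, and $B=\{b\}$. Then $x^\star=1$ and $c^\star=2$. A deterministic policy takes the costly action a fixed number $\ell\le\infty$ of times and succeeds with probability $1-2^{-\ell}$. Hence $C(0)=\infty$. $\triangleleft$

### B. A design with quotas

We give each paying state a quota equal to $K$ times its expected use under $\sigma$ before the target is reached. Where the expected number of visits exceeds the quota, the incentive is offered only at a random subset of the stages.

Fix $K>0$ and $\beta\in(0,1)$. Choose a free action $\tau(z)$ at every $z$, with $\tau=\sigma$ outside $D$. Let $P_\sigma$ and $P_\tau$ be the transition matrices of $\sigma$ and $\tau$, each multiplied by $\beta$. Target states keep their original transitions. Let $\alpha$ be the unit row vector at $z_0$, and define
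$$m(z):=\sum_{t\ge1}\beta^{t-1}\Pr{}^\sigma(Z_t=z,\ t<T),\qquad x_\beta:=\mathbb E^\sigma[\beta^{T-1}],$$
where $\beta^\infty=0$. For a function $y$ from expanded states to $[0,1]$, put
$$P_y(z,\cdot):=y(z)P_\sigma(z,\cdot)+(1-y(z))P_\tau(z,\cdot).$$

**Lemma 2:** There is a function $y$, equal to $1$ outside $D$, such that $g:=\alpha(I-P_y)^{-1}$ satisfies
$$y(z)g(z)\le Km(z)\quad\text{for all }z\in D,\qquad\text{with equality if }y(z)<1. \tag{3}$$
For rational data, $y$ can be computed in time polynomial in the size of the expanded MDP and the bit lengths of $K$ and $\beta$.

The proof is in the Appendix.

The *quota lottery* draws a deadline $L$ with $\Pr(L\ge t)=\beta^{t-1}$. Independently for each $t\le L$ and each $z$, it prescribes $\sigma(z)$ with probability $y(z)$ and $\tau(z)$ otherwise. After stage $L$, it prescribes $\tau$.

Agents that have already visited the target use up part of each quota. The next proposition bounds the resulting loss.

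**Proposition 1:** The quota lottery has expected cost at most $Kc^\star$ and reaches $B$ with probability at least $Kx_\beta/(K+k)$.

**Proof:** Until the deadline, $Z_t$ is a Markov chain with substochastic matrix $P_y$, and $g(z)$ is its expected number of visits to $z$. By (3), the expected cost is
$$\sum_{z\in D}g(z)y(z)\phi(z,\sigma(z))\le K\sum_{z\in D}m(z)\phi(z,\sigma(z))\le Kc^\star.$$

Let $h(z)$ be the probability that this chain, started at $z$, visits $\overline B$. Then $h=1$ on $\overline B$ and $h=P_yh$ elsewhere. The lottery succeeds with probability at least $h(z_0)$.

The vector $m$ vanishes on $\overline B$ and equals $\alpha+mP_\sigma$ elsewhere. The entries of $mP_\sigma$ on $\overline B$ sum to $x_\beta$. Thus $mP_\sigma h=x_\beta+mh-h(z_0)$, that is,
$$x_\beta-h(z_0)=\sum_{z\notin\overline B}m(z)\,(P_\sigma h-h)(z). \tag{4}$$
This is a form of the performance difference identity [9]. The terms with $y(z)=1$ vanish. We show that each of the at most $k$ remaining terms is at most $h(z_0)/K$.

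Fix $z$ with $y(z)<1$. Let $f(z')$ be the probability that the chain started at $z'$ visits $z$, with $f(z)=1$. By the strong Markov property,
$$h(z')\ge f(z')h(z)\quad\text{for all }z'. \tag{5}$$
Let $\rho:=(P_yf)(z)$ be the probability of returning to $z$, and put $\rho_\tau:=(P_\tau f)(z)$. Then
$$g(z)(1-\rho)=f(z_0),\qquad 1-\rho\ge(1-y(z))(1-\rho_\tau),$$
and (5) gives $(P_\tau h)(z)\ge\rho_\tau h(z)$. Using equality in (3), and then $h(z)=(P_yh)(z)$, we obtain
$$
\begin{aligned}
Km(z)(P_\sigma h-h)(z)&=g(z)\,y(z)\,(P_\sigma h-h)(z)\\
&=g(z)(1-y(z))\,(h-P_\tau h)(z)\\
&\le g(z)(1-y(z))(1-\rho_\tau)\,h(z)\\
&\le f(z_0)h(z)\ \le\ h(z_0).
\end{aligned}
$$
Substitution in (4) gives $x_\beta\le(1+k/K)h(z_0)$. $\Box$

**Theorem 1:** For every MDP, horizon $N$, and $\eta\in(0,1)$,
$$C(\eta)\le\frac{k(1-\eta)}{\eta}\,c^\star.$$

**Proof:** If $K>k(1-\eta)/\eta$, then $K/(K+k)>1-\eta$. Since $x_\beta\to x^\star$ as $\beta\to1$, the quota lottery is feasible for $\beta$ close to $1$. By Lemma 1 and Proposition 1, $C(\eta)\le Kc^\star$. Now let $K$ decrease to $k(1-\eta)/\eta$. $\Box$

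A suitable $\beta$ of polynomial bit length follows from
$$x^\star-x_\beta\le(1-\beta)\,\mathbb E^\sigma[T;\,T<\infty],$$
because the expectation is obtained by solving linear systems. The lottery can also be removed, at the price of replacing $1-\eta$ by $4$.

**Corollary 1:** For $\eta\in(0,1)$ and $\epsilon>0$, some single open-loop design reaches $B$ with probability at least $(1-\eta)x^\star$ and has expected payment at most $4kc^\star/\eta+\epsilon$.

**Proof:** If $k=0$, apply Lemma 1(ii) to $\sigma$. Otherwise take $K=2k/\eta$. For $\beta$ close to $1$, the nonnegative shortfall $x^\star-\Pr^\pi(T<\infty)$ has mean less than $\eta x^\star/2$ under the quota lottery. By Markov's inequality, it exceeds $\eta x^\star$ with probability less than $1/2$, and the cost exceeds $2Kc^\star$ with probability at most $1/2$. Apply Lemma 1(ii) to an outcome for which neither happens. $\Box$

## V. A Matching Lower Bound

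The quota lottery uses the clock only for its deadline. A general design can do more, for example by moving agents toward the target and away from it in coordinated waves. In this section, we construct an MDP on which every use of the clock gains at most a constant factor.

### A. Construction of the MDP

Fix an integer $k\ge1$ and $\eta\in(0,1)$. Put
$$\delta:=\frac1{10k^5},\qquad r_j:=\delta^j,\qquad \kappa:=\min\{1,2\eta\}.$$
The MDP $\mathcal M_{k,\eta}$ has states $s_0,b,b'$ and *levels* $0,1,\ldots,k+1$. The target is $B=\{b,0\}$. Rewards are zero unless specified.

- From $s_0$, the agent moves to $b'$ with probability $\kappa$ and to $b$ otherwise. From either state, it moves to level $k$.
- At level $j\in\{1,\ldots,k\}$, the action *in* has reward $-r_j$. It leads to level $j-1$ with probability $r_j$ and otherwise leaves the level unchanged.
- At level $j\in\{0,\ldots,k\}$, the action *out* leads to level $j+1$ with probability $r_j$ and otherwise leaves the level unchanged.
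- Level $k+1$ is absorbing.

A *move* is a change of level. By (2), the cost at a stage equals the conditional probability of an inward move. Hence $\operatorname{cost}(\pi)$ is the expected number of inward moves.

An agent that passes through $b'$ needs $k$ inward moves to reach $B$, and always choosing *in* uses exactly $k$. Therefore
$$x^\star=1,\qquad c^\star=\kappa k,$$
and for $N=1$ there are exactly $k$ paying states.

**Example 2:** Choose *in* with probability $K/(K+1)$ at level $k$ and with probability $1/2$ at levels $1,\ldots,k-1$. The expected number of inward moves from each of these $k$ levels is $K$. By the gambler's ruin formula, level $0$ is reached with probability $K/(K+k)$. This policy thus spends $k^2$ to reach level $0$ with probability $1/2$. $\triangleleft$

We now prove that every policy needs a cost of this order.

### B. The cost of repeated visits

Fix a deterministic policy $\pi$. For $1\le j\le k$, a *$j$-trip from stage $t$* starts at level $j$ at stage $t$ and follows $\pi$ until it first reaches level $j+1$, if it ever does. Define

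- $H_j(t)$, the probability that the trip visits level $0$;
- $I_j(t)$, the expected number of inward moves in the trip.

An *attempt* in a $j$-trip is a move from level $j$ to level $j-1$, together with the subsequent path until the return to level $j$. It is *successful* if it visits level $0$. Put
$$\psi(x):=x+x^2/2.$$

Attempts are short compared with the waiting time at level $j$. After a successful attempt, the agent therefore faces almost the same prospects as before it, and the policy cannot prevent a second success.

**Lemma 3:** Let $Y$ be the number of successful attempts in a $j$-trip from stage $t$. If $I_j(t)<\infty$, then
$$\mathbb EY\ge\psi(H_j(t))-6\delta I_j(t).$$

**Proof:** Write $H=H_j$ and $r=r_j$. Let $W$ be the number of stages that the trip spends below level $j$. At each such stage, a move occurs with probability at least $r_{j-1}$. Each outward move from a level below $j$ can be matched with a distinct earlier inward move across the same edge. Hence $r_{j-1}\mathbb EW\le2I_j(t)$, or
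$$r\,\mathbb EW\le2\delta I_j(t). \tag{6}$$
In particular, every attempt returns to level $j$ almost surely.

Under either action, the agent stays at level $j$ with probability $1-r$. So $H(v)=(1-r)H(v+1)+r\xi_v$ for some $\xi_v\in[0,1]$, and
$$|H(v+1)-H(v)|\le r\quad\text{for all }v. \tag{7}$$

Let $F$ be the stage at which the first successful attempt leaves level $j$, with $F=\infty$ if there is none. Put $f_v:=\Pr(F=v)$, so that $\sum_vf_v=H(t)$.

For $v\ge t$, let $U_v$ be the first stage from $v$ onward at which the trip is at level $j$, with $U_v=\infty$ if there is none. If $U_v<\infty$, then $U_v-v\le W$. The event $v\le F<\infty$ requires that $U_v<\infty$ and that the trip visit level $0$ after $U_v$. By the strong Markov property and (7),
$$\sum_{v'\ge v}f_{v'}\le\mathbb E[H(U_v);\,U_v<\infty]\le H(v)+r\,\mathbb EW. \tag{8}$$

On the event $F<\infty$, let $U$ be the first stage at level $j$ after the first visit to level $0$. This is a stopping time, and $U-F\le W+1\le2W$. The strong Markov property, (7) and (8) give
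$$
\begin{aligned}
\Pr(Y\ge2)&=\mathbb E[H(U);\,F<\infty]\\
&\ge\sum_vf_vH(v)-2r\,\mathbb EW\\
&\ge\sum_v\sum_{v'\ge v}f_vf_{v'}-3r\,\mathbb EW\\
&\ge\tfrac12H(t)^2-3r\,\mathbb EW.
\end{aligned}
$$
Finally, $\mathbb EY\ge\Pr(Y\ge1)+\Pr(Y\ge2)$ and $\Pr(Y\ge1)=H(t)$. The claim follows from (6). $\Box$

At each level, a policy thus faces a tradeoff. Attempts with a small success probability waste their first inward move. Attempts with a large one pay for repeated successes further in. These losses accumulate over the levels.

**Lemma 4:** For every deterministic policy and every stage $t$,
$$I_k(t)\ge\tfrac25k^2\,\psi(H_k(t)).$$

**Proof:** Put $\omega_j:=(2j^2+3)/5$ and $\theta:=(1+6\delta k^2)^{-1}$. We have $\omega_1=1$, $\omega_j\le j^2$, and
$$\omega_{j+1}\le\omega_j+\sqrt{2\omega_j}. \tag{9}$$
Indeed, (9) says that $(4j+2)^2\le10(2j^2+3)$, which is equivalent to $4(j-2)^2+10\ge0$.

We prove by induction on $j\le k$ that
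$$I_j(t)\ge\theta^j\omega_j\,\psi(H_j(t))\quad\text{for all }t. \tag{10}$$
We may assume that $I_j(t)<\infty$. With $Y$ as in Lemma 3, we first show that
$$I_j(t)\ge\theta^{j-1}\omega_j\,\mathbb EY. \tag{11}$$

For $j=1$, every inward move starts a successful attempt, so (11) is an equality.

For $j\ge2$, an attempt that leaves level $j$ at stage $v$ consists of one inward move and a $(j-1)$-trip from stage $v+1$. It succeeds with probability $x:=H_{j-1}(v+1)$. By the induction hypothesis, the arithmetic-geometric mean inequality, and (9), its expected number of inward moves satisfies
$$
\begin{aligned}
1+I_{j-1}(v+1)&\ge\theta^{j-1}\big(1+\tfrac12\omega_{j-1}x^2+\omega_{j-1}x\big)\\
&\ge\theta^{j-1}\big(\sqrt{2\omega_{j-1}}+\omega_{j-1}\big)x\\
&\ge\theta^{j-1}\omega_j\,x.
\end{aligned}
$$
Multiplying by the probability of an attempt at stage $v$ and summing over $v$ gives (11).

Since $\theta^{j-1}\omega_j\le k^2$, Lemma 3 and (11) imply
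$$I_j(t)\ge\theta^{j-1}\omega_j\,\psi(H_j(t))-6\delta k^2I_j(t).$$
This rearranges to (10).

Lastly, $\theta^k\ge1-6\delta k^3=1-3/(5k^2)$. As $\omega_k\le k^2$, we get $\theta^k\omega_k\ge\omega_k-3/5=2k^2/5$. $\Box$

**Theorem 2:** Let $k\ge1$ and $\eta\in(0,1)$. For $N=1$, the MDP $\mathcal M_{k,\eta}$ has $k+5$ states, exactly $k$ paying states, and
$$C(\eta)\ge\frac{k(1-\eta)}{8\eta}\,c^\star.$$

**Proof:** The agent is at level $k$ at stage 3, whether it has passed through $b$ or $b'$. A deterministic policy therefore has cost $I_k(3)$ and reaches $B$ with probability $1-\kappa+\kappa H_k(3)$.

Consider a lottery, and let $\overline H$ be the mean of $H_k(3)$ under it. By Lemma 4 and the convexity of $\psi$,
$$\mathbb E[\operatorname{cost}(\pi)]\ge\tfrac25k^2\,\psi(\overline H),\qquad \Pr(T<\infty)=1-\kappa+\kappa\overline H. \tag{12}$$
Feasibility requires $\overline H\ge1-\eta/\kappa$.

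If $\eta\le1/2$, then $\overline H\ge1/2$ and $c^\star=2\eta k$. Since $\psi(1/2)=5/8$, the cost is at least $k^2/4=kc^\star/(8\eta)$.

If $\eta>1/2$, then $\overline H\ge1-\eta$ and $c^\star=k$. The cost is at least $\tfrac25k(1-\eta)c^\star\ge k(1-\eta)c^\star/(5\eta)$. $\Box$

By Theorems 1 and 2, for $N=1$ and $n\ge6$, the supremum over MDPs with $n$ states and $c^\star>0$ satisfies
$$\frac{n-5}{8}\cdot\frac{1-\eta}{\eta}\ \le\ \sup_{\mathcal M}\frac{C(\eta)}{c^\star}\ \le\ n\cdot\frac{1-\eta}{\eta}.$$

### C. Switching between blocks

The switch in [1] acts only at the start of a block. It brings the payment arbitrarily close to $c^\star$ when $N=1$ or the target is absorbing. For long horizons, however, our lower bound applies to every design that reacts only between blocks. Recall from (2) that $c^\star=\kappa k$ on $\mathcal M_{k,\eta}$ for every $N$.

**Corollary 2:** On $\mathcal M_{k,\eta}$, suppose that the principal chooses the offers for each block after observing the path up to the start of that block. Let $\widehat C_N$ be the infimum of its expected payment subject to reaching $B$ with probability at least $1-\eta$. Then
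$$\liminf_{N\to\infty}\widehat C_N\ge\frac{k(1-\eta)}{8\eta}\,c^\star.$$

**Proof:** Let $N\ge3$, and take a feasible scheme with finite expected payment $c$. Let $\pi'$ follow the agent's policy in the first block and choose *out* afterwards. This is a lottery over policies, and its expected cost is at most $c$ by Lemma 1(i).

Under $\pi'$, the expected number of moves is at most $2c+1$. So the expected number of stages at levels $0,\ldots,k$ is at most $(2c+1)/r_k$. The probability of not being absorbed at stage $N$ is then at most
$$\zeta:=\frac{2c+1}{(N-2)r_k}.$$
The scheme and $\pi'$ agree through stage $N$, so $\pi'$ reaches $B$ with probability at least $1-\eta-\zeta$.

Along any sequence of schemes with $N\to\infty$ and bounded payments, $\zeta\to0$. By (12), the lower limit of the payments is at least $\frac25k^2\psi(1-\eta/\kappa)$. This is the quantity bounded in the proof of Theorem 2. $\Box$

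## VI. Incentive Design Without Slack

Example 1 shows that $C(0)$ can be infinite. We now show that such instances cannot even be told apart from those on which the switch is unnecessary.

A *probabilistic automaton* has a finite state set $\mathcal Q$, an initial state $q_0$, accepting states $\mathcal F$, and a rational stochastic matrix $\Delta_a$ for each letter $a$ of a finite alphabet $\Sigma$. Let $\operatorname{acc}(w)$ be the probability of ending in $\mathcal F$ after reading the finite word $w$. The *value* is $\operatorname{val}:=\sup_w\operatorname{acc}(w)$. Gimbert and Oualhadj [10] proved that it is undecidable whether $\operatorname{val}=1$.

**Theorem 3:** Fix any horizon $N$. From a probabilistic automaton, one can construct an MDP with $x^\star=1$, $c^\star=2$, and a single state-action pair of nonzero reward, such that
$$C(0)=\begin{cases}2&\text{if }\operatorname{val}=1,\\ \infty&\text{if }\operatorname{val}<1.\end{cases}$$
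Hence no algorithm distinguishes $C(0)=c^\star$ from $C(0)=\infty$.

**Proof:** Let $\Sigma':=\Sigma\cup\{\#\}$. The states are $u,u',b$ and the elements of $\mathcal Q$ and $\mathcal Q\times\Sigma'$. The initial state is $u$, and $B=\{b\}$. Define
$$X_a:=\{u'\}\cup\{(q,a'):a'\ne a\}\quad\text{for }a\in\Sigma,$$
$$X_\#:=\{u'\}\cup\{(q,a'):a'\ne\#\text{ or }q\notin\mathcal F\}.$$
The transitions are as follows.

- At $u$, an action $a\in\Sigma$ leads to a uniformly random state of $X_a$. The action $\#$ leads to $b$ with probability $1/2$, and otherwise to a uniformly random state of $X_\#$.
- At $q\in\mathcal Q$, an action $a\in\Sigma'$ leads to $(q,a)$.
- At $(q,a)$, the action *return* leads to $u$. The action *go* leads to a state drawn from $\Delta_a(q,\cdot)$ if $a\in\Sigma$, and to $q_0$ if $a=\#$.
- The state $u'$ leads to $u$, and $b$ leads to $q_0$.

The only nonzero reward is $\mathcal R(u,\#)=-1$. Always choosing $\#$ and *return* reaches $b$ almost surely. The state $b$ is entered only through $(u,\#)$, and each use of this pair succeeds with probability $1/2$. Hence $x^\star=1$ and $c^\star=2$.

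Round $i$ consists of stages $2i-1$ and $2i$. Every round starts in $\{u\}\cup\mathcal Q$.

*Case 1: $\operatorname{val}=1$.* Fix $\epsilon>0$ and choose words $w_\ell$ with $\operatorname{acc}(w_\ell)\ge1-\epsilon2^{-\ell}$. Write $a_1a_2\cdots=w_1\#w_2\#\cdots$. At stage $2i-1$, prescribe $a_i$ at $u$ and throughout $\mathcal Q$. At stage $2i$, prescribe *return* at the pairs in $X_{a_i}$ and *go* at the other pairs.

An agent at $u$ comes back to $u$ in each round unless it enters $b$. Since $\#$ occurs infinitely often, it reaches $b$ almost surely.

At the start of $w_\ell$, the agent is at $u$ or $q_0$. From $q_0$, it simulates the automaton on $w_\ell$, and it moves to $u$ after the following $\#$ exactly when the simulation rejects. The probability $\nu_\ell$ of being at $u$ at the $\ell$-th occurrence of $\#$ therefore satisfies
$$\nu_1=1,\qquad \nu_{\ell+1}\le\nu_\ell/2+\epsilon2^{-\ell}.$$
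The cost is $\sum_\ell\nu_\ell\le2+2\epsilon$. Thus $C(0)=2$.

*Case 2: $\operatorname{val}<1$.* Let $\pi$ be a deterministic policy that reaches $b$ almost surely, and let $a_i$ be its action at $u$ in round $i$. Call a stage-state pair *exposed* if it is $(2i-1,u)$, or $(2i,x)$ with $x\in X_{a_i}$, for some $i$.

Every finite prefix of $u,u',u,u',\ldots$ has positive probability. So every exposed pair is reached with positive probability before any visit to $b$. Since $\pi$ depends only on the stage and the state, it must reach $b$ almost surely from every exposed pair, whatever the earlier history. In particular, $a_i=\#$ for infinitely many $i$.

Suppose that the agent starts round $i$ at $q_0$. Let $i'\ge i$ be the first round with $a_{i'}=\#$. To avoid exposed pairs through stage $2i'+1$, the agent must take $a_i,\ldots,a_{i'}$ at the odd stages of these rounds, take *go* at the even stages, and be in $\mathcal F$ at stage $2i'-1$. This has probability at most $\operatorname{acc}(a_i\cdots a_{i'-1})\le\operatorname{val}$, and it leaves the agent at $q_0$ again. By repetition, the agent meets an exposed pair almost surely.

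Since $b$ leads to $q_0$, every visit to $b$ is almost surely followed by another. Each visit is preceded by a cost of $1$, so $\operatorname{cost}(\pi)=\infty$. By Lemma 1, $C(0)=\infty$. $\Box$

## VII. Conclusions and Future Directions

We studied reachability incentives that are fixed in advance when the target need not be absorbing. With slack $\eta>0$, the optimal cost of randomized offers is at most $k(1-\eta)/\eta$ times the cost of paying only until the first visit. For myopic agents, this factor is optimal within a factor of 8. Without slack, finiteness of the optimal cost is undecidable.

Two questions remain open. One is the best constant for large $k$. The other is the dependence on the horizon: our upper bound grows with $N|S|$, whereas our examples give a ratio that grows only with $|S|$.

## Appendix: Proof of Lemma 2

We raise the initial mass $\lambda$ from $0$ to $1$ and track the states whose quotas are full. As in the clearing algorithm of [11], the tracked set only grows. Consider the equation
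$$g=\lambda\alpha+\sum_z\Big[\min\{g(z),Km(z)\}\,P_\sigma(z,\cdot)+\max\{g(z)-Km(z),0\}\,P_\tau(z,\cdot)\Big]. \tag{13}$$
For $\lambda=0$, it has the solution $g=0$.

Given a solution $g\ge0$ at some $\lambda<1$, put $J:=\{z\in D:g(z)\ge Km(z)\}$. Let $P_J$ have the rows of $P_\tau$ on $J$ and those of $P_\sigma$ elsewhere. Its row sums are $\beta<1$, so
$$v:=\alpha(I-P_J)^{-1}$$
exists and is nonnegative. Recall that $P_\sigma$ and $P_\tau$ agree outside $D$. Hence, for $\mu\ge0$, the vector $g+\mu v$ solves (13) at $\lambda+\mu$, as long as no coordinate in $D\setminus J$ exceeds its quota.

Increase $\mu$ until $\lambda+\mu=1$ or a new state joins $J$. No state leaves $J$, so after at most $k+1$ steps we have a solution $g\ge0$ at $\lambda=1$.

Set $y(z):=Km(z)/g(z)$ if $z\in D$ and $g(z)>Km(z)$, and set $y(z):=1$ otherwise. Then (13) reads $g=\alpha+gP_y$, and (3) holds.

During the step with set $J$, the solution is
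$$g=\Big(\lambda\alpha+K\sum_{z\in J}m(z)\big(P_\sigma(z,\cdot)-P_\tau(z,\cdot)\big)\Big)(I-P_J)^{-1}.$$
Each breakpoint is found by equating one coordinate of this expression with its quota, and $m$ itself solves a linear system in the input data. All numbers therefore have polynomial bit length, and the procedure runs in polynomial time. $\Box$
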